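# The Locality Gap of Node Exchanges for Detecting Critical Nodes in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Heuristics for the CRITICAL NODE PROBLEM commonly finish by exchanging deleted nodes with surviving ones. We ask how far from optimal a solution can be when no exchange improves it, measuring pair-wise connectivity by the sum of the squared component sizes. On forests, the worst ratio for the 2-exchange search of Arulselvan, Commander, Elefteriadou and Pardalos is exactly $\big(1+\sqrt2+\sqrt{2+2\sqrt2}\big)^2\approx 21.27$. Allowing a single cycle makes it unbounded. We then exchange up to $p$ nodes at a time on graphs of treewidth at most $w$. The worst ratio is unbounded for $p<(w-1)(w-2)$, and it is $1+\Theta\big((w^2/p)\log(p/w^2)\big)$ for $p\ge Cw^2$, where $C$ is an absolute constant. Within a minor-closed class, some fixed exchange size gives a bounded ratio if and only if the class has bounded treewidth.

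## 1. INTRODUCTION

In the CRITICAL NODE PROBLEM (CNP), we delete $k$ nodes of a graph so that as few pairs of nodes as possible remain connected. The problem models the vaccination of a population with a limited supply, the disruption of a covert network, and the search for weak points in infrastructure.

Arulselvan et al. [3] proposed a heuristic for sparse graphs which enlarges a maximal independent set greedily and then applies a 2-exchange local search. Each step of the search restores one deleted node and deletes another. The heuristic found an optimal solution on every instance they tested, and the same exchange drives later methods [2, 14]. This raises a question: which kind of sparsity, if any, forces a solution with no improving exchange to be nearly optimal? We know of no earlier worst-case guarantee for these local optima, even on trees.

We determine the worst ratio exactly for the original search on forests. For exchanges of $p$ nodes on graphs of treewidth $w$, we locate the threshold for a bounded ratio, and the rate of convergence above it, up to absolute constants. Although such graphs have balanced separators of order $w$, the threshold has order $w^2$. Moreover, the error on forests decays like $(\log p)/p$ rather than $1/p$.

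Dynamic programming solves the CNP in polynomial time on trees [7] and on graphs of bounded treewidth [1]. Knop, Melissinos and Vasilakis [10] give an approximation scheme running in time $(w/\varepsilon)^{O(w)}n^{O(1)}$. We do not improve these running times. Our subject is the local search, which knows nothing about tree decompositions.

The closest analyses concern other problems. We follow Arya et al. [4] in studying the locality gap, and the count that ends our proof for forests resembles theirs for $k$-median. Separator-based analyses of local search appear in Mustafa and Ray [11], with tightness results by Jartoux and Mustafa [9]. Cohen-Addad, Klein and Mathieu [6] and Chaplick et al. [5] extend the method to hard cardinality constraints. We use the same general plan. The additional difficulty in the CNP is that restoring nodes, in order to pay for a separator, merges components at a quadratic cost.

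Section 2 gives the definitions and two reductions. Section 3 treats forests, and Section 4 treats larger exchanges and treewidth. Section 5 lists some remaining questions.

## 2. PROBLEM DEFINITION

Let $G=(V,E)$ have $n$ nodes. For $A\subseteq V$, let $\sigma_A(v)$ be the size of the component of $G-A$ containing $v$, with $\sigma_A(v)=0$ for $v\in A$. Define
$$Q(A)=\sum_{v\in V}\sigma_A(v),$$
which is the sum of the squared component sizes of $G-A$.

**CRITICAL NODE PROBLEM (CNP)**
INPUT: A graph $G$ and an integer $k<n$.
OUTPUT: A set $A$ of $k$ nodes minimizing $Q(A)$.

If $f(A)$ counts the unordered pairs of distinct connected nodes, as in [3], then $Q(A)=2f(A)+n-k$. The two objectives therefore have the same global and local optima.

We call $A$ **$p$-stable** if $Q(A')\ge Q(A)$ whenever $|A'|=|A|$ and $|A\setminus A'|\le p$. The local optima of the 2-exchange search are the 1-stable sets. From any starting set, a $p$-stable set is reached after at most $n^2$ improvements. For integers $w,p\ge1$, the **locality gap** is
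$$\gamma(w,p)=\sup Q(A)/Q(B),$$
taken over all graphs of treewidth at most $w$, all $p$-stable sets $A\ne V$, and all $B$ with $|B|=|A|$.

No purely multiplicative bound is possible for $f$. On the path $1,2,\dots,2k+1$ with $k>p$, the set $\{1,3,\dots,2k-1\}$ has $f=1$. It is $p$-stable, because the only $k$-set with $f=0$ consists of the even nodes. Corollary 2 gives a bound for $f$ with a small additive term.

**2.1. Two Reductions.** The first lemma serves the upper bounds.

**Lemma 1.** *Let $A$ be $p$-stable.*

*(a) If $|A'|\le|A|$ and $|A\setminus A'|\le p$, then $Q(A')\ge Q(A)$.*

*(b) In bounding $Q(A)/Q(B)$, we may assume that $A\cap B=\emptyset$.*

*Proof.* For (a), add nodes of $A\setminus A'$ to $A'$ until it has size $|A|$. This does not increase $Q$. For (b), pass to $G-(A\cap B)$. There $A\setminus B$ is $p$-stable, and $A\setminus B$ and $B\setminus A$ have values $Q(A)$ and $Q(B)$. ∎

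The second lemma lets us use weights in the lower bounds. Given a graph $H$ with node weights $x_v\ge0$, let $Q_x(D)$ be the sum of the squared weights of the components of $H-D$. Call $A$ **strictly $p$-stable** if $Q_x(D)>Q_x(A)$ for every $D\neq A$ with $|D|\le|A|$ and $|A\setminus D|\le p$.

**Lemma 2.** *Let $A$ be strictly $p$-stable in $H$, and let $|B|=|A|$ and $Q_x(B)>0$. Attach $\lfloor Mx_v\rfloor$ leaves to each node $v$. For large $M$, the set $A$ is $p$-stable in the resulting unweighted graph, and $Q(A)/Q(B)\to Q_x(A)/Q_x(B)$.*

*Proof.* Uniformly over sets $A'$ of size $|A|$, we have $Q(A')=M^2Q_x(A'\cap V(H))+O(M)$. If $A'\ne A$, then also $A'\cap V(H)\ne A$. ∎

Attaching leaves creates no cycle, and it preserves planarity and treewidth at most $w$. Our examples can also be made connected. To do so, join a new, sufficiently heavy node to one node of each component, and place it in both $A$ and $B$.

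## 3. THE 2-EXCHANGE SEARCH ON FORESTS

Let
$$\theta=1+\sqrt2+\sqrt{2+2\sqrt2},\qquad s_0=(\theta^2-1)/2.$$
Since $\theta+1/\theta=2+2\sqrt2$, we have $s_0+1=(1+\sqrt2)\theta$, and hence
$$s_0^2+\theta^2=(s_0+1)^2=\tfrac12(s_0+\theta+1)^2. \tag{1}$$
Recall that a tree with $N$ nodes has a *centroid*, whose deletion leaves components of size at most $N/2$. Their squared sizes sum to at most $N^2/2$.

Let $A$ be 1-stable in a forest, and let $B$ be disjoint from $A$. Root each tree and erase the edge from each node of $A$ to its parent. We call the resulting components *cells*. A cell contains at most one node of $A$, which is then its top node.

For a cell $R$, let $\alpha(R)$ and $\beta(R)$ be the sums of the squared component sizes of $R-A$ and $R-B$. Then
$$\sum_R\alpha(R)=Q(A),\qquad \sum_R\beta(R)\le Q(B). \tag{2}$$
Let $g=\max_{v\notin A}\big(Q(A)-Q(A\cup\{v\})\big)$ be the largest gain from one extra deletion.

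**Lemma 3.** *Let the cell $R$ contain $j$ nodes of $B$, and write $\alpha=\alpha(R)$ and $\beta=\beta(R)$.*

*(a) We always have $\alpha\le\beta+jg$.*

*(b) If $R$ meets $A$ and $j=0$, then $\alpha+2g\le(6+4\sqrt2)\beta$.*

*(c) If $R$ meets $A$ and $j=1$, then $\alpha\le\theta^2\beta$.*

*Proof.* Consider a component $K$ of $R-A$. Deleting one node lowers its cost by at most $g$. Taking that node to be a centroid shows that its whole cost $|K|^2$ is at most $2g$. Hence deleting $B\cap K$ lowers the cost by at most $|B\cap K|g$. Summing over $K$ proves (a).

Now let $a\in A\cap R$. Let $s$ be the size of the component of $G-A$ containing the parent of $a$, with $s=0$ if there is no such component. Restoring $a$ creates a tree with $s+|R|$ nodes. Exchanging $a$ with a centroid of that tree cannot improve $A$, so
$$s^2+\alpha\le\tfrac12(s+|R|)^2. \tag{3}$$

*Case 1: $j=0$.* Here $\beta=|R|^2$, and (3) gives $s\le(1+\sqrt2)|R|$. Let $v$ attain $g$. Paths in a forest are unique, so deleting $v$ still gains at least $g$ after $a$ is restored. Stability gives
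$$g\le(s+|R|)^2-s^2-\alpha\le(3+2\sqrt2)\beta-\alpha,$$
which implies (b).

*Case 2: $j=1$.* Let $b\in B\cap R$, and let $t\le\sqrt\beta$ be the size of the component of $R-b$ containing $a$. Exchanging $a$ with $b$ gives
$$s^2+\alpha\le(s+t)^2+\beta-t^2\le s^2+2s\sqrt\beta+\beta.$$
The other $|R|-t$ nodes of $R$ lie in the component of $R-a$ containing $b$, so $|R|\le\sqrt\beta+\sqrt\alpha$. Put $\ell=\sqrt{\alpha/\beta}$ and $y=s/\sqrt\beta$. Together with (3), we obtain
$$\ell^2\le2y+1,\qquad 2(y^2+\ell^2)\le(y+\ell+1)^2.$$
The second inequality says that $(y-\ell-1)^2\le4\ell+2$. Therefore
$$\ell^2\le2\ell+3+2\sqrt{4\ell+2}.$$
By (1) and $s_0>\theta+1$, equality holds at $\ell=\theta$. The right side divided by $\ell^2$ is strictly decreasing, so $\ell\le\theta$. ∎

**Theorem 1.** *The locality gap of the 2-exchange search on forests is $\gamma(1,1)=\theta^2=21.266\ldots$*

*Proof.* *Upper bound.* Let $A$ and $B$ be disjoint $k$-sets. Among the $k$ cells meeting $A$, let $k_0$, $k_1$ and $k_2$ contain zero, one, and at least two nodes of $B$, respectively. Apply Lemma 3(b) to the first kind, Lemma 3(c) to the second, and Lemma 3(a) to all remaining cells.

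The remaining cells contain $k-k_1=k_0+k_2$ nodes of $B$. This number is at least $2k_2$, so $k_2\le k_0$ and the number is at most $2k_0$. Since $6+4\sqrt2<\theta^2$, summing with (2) gives
$$Q(A)\le\theta^2Q(B)-2k_0g+2k_0g.$$

*Lower bound.* Fix $t>1$ and an integer $m>s_0/(t-1)$. Take a path $u_1,\dots,u_m$ whose nodes have weight $s_0/m$. For $i=1,\dots,N$, attach a path $u_1a_ib_i$, where $a_i$ has weight $t$ and $b_i$ has weight $\theta$. Add an isolated node $z$ of weight $2s_0$. Put
$$A=\{z,a_1,\dots,a_N\},\qquad B=\{u_1,b_1,\dots,b_N\}.$$

Restoring $z$ costs $4s_0^2$, and one deletion then gains at most $s_0^2$. Restoring $a_i$ replaces two components, of total cost $s_0^2+\theta^2$, by a path of weight $W=s_0+t+\theta$. There are three ways to continue.

- Deleting $b_i$ leaves cost $(s_0+t)^2$, which exceeds $s_0^2+\theta^2$ by (1).
- Deleting some $u_j$ leaves cost at least $(W-s_0/m)^2/2$, which also exceeds $s_0^2+\theta^2$ by (1).
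- Deleting another $b_j$, or nothing, gains at most $\theta^2$, whereas $W^2-s_0^2-\theta^2>2s_0\theta>\theta^2$.

Thus $A$ is strictly 1-stable. As $N\to\infty$, we have $Q_x(A)/Q_x(B)\to\theta^2/t^2$. Apply Lemma 2 and let $t\to1$. ∎

## 4. LARGER EXCHANGES AND TREEWIDTH

All implied constants in Sections 4.2 and 4.3 are absolute, and we write $q=p/w^2$.

**4.1. Unbounded Gaps.** We first show where no guarantee exists.

**Theorem 2.** *The ratio of a $p$-stable set to an optimal set is unbounded in each of the following cases:*

*(a) on graphs of treewidth at most $w$, when $p<(w-1)(w-2)$;*

*(b) on graphs with only one cycle, when $p=1$;*

*(c) on planar graphs, for every fixed $p$.*

*Proof.* By Lemma 2, weighted examples suffice.

(a) Put $r=w-1$. Take nodes $a_1,\dots,a_m$ of weight 0, with $a_i$ adjacent to $a_j$ when $0<|i-j|\le r$. Take nodes $b_1,\dots,b_{m+r}$ of weight 1, and join $a_i$ to $b_i,\dots,b_{i+r}$. Add $r$ isolated nodes of weight $\sqrt{p+1}$. The windows of $r+1$ consecutive $a_i$ form a path decomposition. Attaching one bag for each $b_j$ shows that the treewidth is at most $w$.

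Let $B$ consist of the $b_j$, and let $A$ consist of all other nodes. Then $|A|=|B|$, $Q_x(A)=m+r$ and $Q_x(B)=r(p+1)$.

An exchange gains at most $p$ from its deletions, so restoring an isolated node increases the cost. Otherwise, it restores a nonempty set $S$ of nodes $a_i$ and deletes at most $|S|\le p$ nodes of $B$. The components of the subgraph induced by $S$ have disjoint neighborhoods in $B$, and a component $S'$ has at least $|S'|+r$ such neighbors. Some component therefore keeps at least $r$ of its neighbors. The cost rises by at least $r(r-1)-p>0$. Thus $A$ is strictly $p$-stable, and we let $m\to\infty$.

(b), (c) Start with a cycle or a square grid, respectively, on $s$ nodes of weight 1. Deleting at most $p$ nodes leaves a component with at least $s-p^2$ nodes. In the grid, it contains all untouched rows and columns.

As $s\to\infty$, some set $B$ of $o(s)$ nodes leaves only components of size $o(s)$; take evenly spaced nodes or rows. Add $|B|$ isolated nodes of weight $p\sqrt{3s}$, and let them form $A$. Every exchange results in cost at least $(s-p^2)^2+3p^2s>s^2=Q_x(A)$, whereas $Q_x(B)=o(s^2)$. ∎

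**4.2. An Upper Bound.** Let $G$ have treewidth at most $w$, and put $\kappa=w+1$. Let $A$ be $p$-stable, and let $B$ be disjoint from $A$, with $|A|=|B|=k$. We assume $k>p$, since otherwise $Q(A)\le Q(B)$.

We convert a rooted tree decomposition in a standard way (compare [13]). For each $v\in V$, attach a new leaf with bag $\{v\}$ to a bag containing $v$, and identify $v$ with that leaf. Then duplicate bags until each has at most two children. Call the resulting tree $\mathcal T$ and its vertices *points*. For a set $U$ of points, let $\partial U$ be the number of edges of $\mathcal T$ leaving $U$.

For an edge $e$ of $\mathcal T$, let $Z_e$ be the intersection of the bags at its ends, so that $|Z_e|\le\kappa$. Suppose that $e$ separates two adjacent nodes of $G$. Some bag contains both, so one of them occurs on both sides of $e$ and belongs to $Z_e$. Consequently, deleting $Z_e$ for all $e$ leaving $U$ destroys every edge of $G$ with exactly one end in $U$.

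Define three functions on $V$:
$$d=\mathbf 1_B-\mathbf 1_A,\qquad \delta=\sigma_B-\sigma_A,\qquad \mu=\sigma_A+\sigma_B.$$
Extend them by zero to the other points, and additively to sets. In particular, $d(V)=0$, $\delta(V)=Q(B)-Q(A)$ and $\mu(V)=Q(A)+Q(B)$.

We need three lemmata. The first is a standard tree partition in the style of Frederickson [8].

**Lemma 4.** *Let $T\subseteq V$ and $2\le r\le|T|$. The points can be partitioned into at most $5|T|/r$ connected sets $P$, each with $|T\cap P|\le r$ and $\partial P\le3$.*

*Proof.* Repeatedly mark a lowest point whose subtree contains at least $r/2$ elements of $T$ not in the subtree of an earlier marked point. Each step covers between $r/2$ and $r$ new elements, and fewer than $r/2$ remain at the end. Close the marked set under lowest common ancestors, which at most doubles it, and mark the root.

Assign each point to its lowest marked ancestor, possibly itself. This gives at most $4|T|/r+1$ parts, each with at most $r$ elements of $T$. A part has at most one edge leaving upward. By the closure, it has at most one edge leaving downward for each child of its top point. ∎

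Replacing $A$ by $B$ inside $U$ requires extra deletions to seal off $U$. The next lemma shows that each batch of $\kappa$ extra deletions can be financed at the price
$$\Pi=10^6\kappa^2\mu(V)/k.$$
This price is the source of the quadratic threshold.

**Lemma 5.** *Let $U$ be a set of points with $|A\cap U|\le p/2$, $d(U)\le6\kappa$ and $\partial U+6\le p/(320\kappa)$. Then $\delta(U)\ge-(\partial U+6)\Pi$.*

*Proof.* Put $j=\partial U+6$. Apply Lemma 4 with $T=A\setminus U$ and $r=40\kappa$, noting that $|T|>k/2>r$. The parts with fewer than $4\kappa$ elements of $T$ together contain at most half of $T$. Hence at least $k/(160\kappa)$ parts contain at least $4\kappa$ elements of $T$.

At most $k/(640\kappa)$ parts $W$ violate each of the inequalities
$$|(A\cup B)\cap W|\le1280\kappa,\qquad \mu(W)\le640\kappa\,\mu(V)/k. \tag{4}$$
Since $j\le k/(320\kappa)$, we can choose parts $W_1,\dots,W_j$ which satisfy (4) and each contain between $4\kappa$ and $40\kappa$ elements of $T$.

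Let $Z$ be the union of the sets $Z_e$ over all edges leaving $U$ or some $W_i$, and put
$$A'=Z\cup(B\cap U)\cup\big(A\setminus(U\cup W_1\cup\dots\cup W_j)\big).$$
Then
$$|A'|\le k+d(U)-4\kappa j+\kappa(\partial U+3j)\le k,\qquad |A\setminus A'|\le p/2+40\kappa j\le p.$$
By Lemma 1, $Q(A')\ge Q(A)$.

Every component $K$ of $G-A'$ lies in $U$, in one set $W_i\setminus U$, or outside all of these. If $K\subseteq U$, then $K$ avoids $B$, so $\sigma_{A'}\le\sigma_B$ on $K$. If $K$ avoids $A$, then $\sigma_{A'}\le\sigma_A$ on $K$.

In the remaining case, $K\subseteq W_i\setminus U$ and $K$ meets $A$. By growing a spanning forest from $(A\cup B)\cap K$, partition $K$ into connected sets, each containing exactly one node of $A\cup B$. Each such set $S$ avoids $A$ or avoids $B$, and so $|S|^2\le\mu(S)$. By (4) and the Cauchy–Schwarz inequality, $|K|^2\le1280\kappa\,\mu(K)$. The components of this kind in one $W_i$ therefore cost at most $\Pi$ in total.

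Altogether, $0\le Q(A')-Q(A)\le\delta(U)+j\Pi$. ∎

To balance the budget, we must be able to take a prescribed fraction of a part without creating much boundary.

**Lemma 6.** *Let $P$ be a connected set of points with $\Delta=|d(P)|>0$. Let $0<t\le\Delta$ and $\tau\ge1$. There is a random set $S\subseteq P$, containing each point of $P$ with probability $t/\Delta$, such that always*
$$\big|d(S)-\tfrac t\Delta d(P)\big|\le3\tau,\qquad \partial S\le\partial P+\Delta/\tau,$$
*and such that $\mathbb E\,\partial S\le\partial P+O(\log(2+t/\tau))$.*

*Proof.* By symmetry, assume $d(P)>0$, and call $d(X)$ the value of $X$. Suppose that $X$ is connected and has value greater than $3\tau$. Choose a lowest point whose subtree within $X$ has value at least $d(X)/3>1$. This point is not a leaf of $\mathcal T$, so its own value is zero and its subtree has value below $2d(X)/3$. Cutting its parent edge splits $X$ into two connected sets, each with at least a third of the value.

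Split $P$ recursively in this way until all pieces have value at most $3\tau$. There are at most $\Delta/\tau$ splits. Represent $P$ by a circle of length $\Delta$, and each set $X$ in the recursion by a half-open arc of length $d(X)$, which is divided in two when $X$ is split. Choose a uniformly random arc $I$ of length $t$. Let $S$ be the union of the final pieces whose arcs begin in $I$. All claims except the last are immediate.

Consider the edge cut when $X$ is split. There are at most $3\Delta/t$ splits with $d(X)\ge t$, because these splits alone produce pieces of value at least $t/3$. Each of their edges leaves $S$ with probability at most $2t/\Delta$. Together they contribute at most 6 to $\mathbb E\,\partial S$.

If $d(X)<t$, the edge can leave $S$ only when the arc of $X$ contains an endpoint of $I$. The sets whose arcs contain a given point form a chain, and their values shrink by a factor of at least $3/2$ at each step. Only $O(\log(2+t/\tau))$ of them have value between $3\tau$ and $t$. ∎

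**Theorem 3.** *There is an absolute constant $C$ such that $\gamma(w,p)\le1+O((\log q)/q)$ whenever $q\ge C$.*

*Proof.* Apply Lemma 4 with $T=A\cup B$ and $r=p/1000$, obtaining $m\le10^4k/p$ parts. Since $d(V)=0$, the parts with positive $d$ and those with negative $d$ have the same total $|d|$. Lay out each family along the same interval, using segments of length $|d|$. The common refinement gives at most $m$ triples $(P,P',t)$ with $d(P)>0>d(P')$ and $t>0$. For each part with nonzero $d$, the lengths $t$ of its triples sum to its $|d|$.

Fix a triple and put $\tau=\max\{\kappa,\,t/(6q)\}$. Apply Lemma 6 to $P$ with length $(1-1/q)t$, and to $P'$ with length $t$. Let $U$ be the union of the two random sets. Every outcome satisfies
$$d(U)\le-t/q+6\tau\le6\kappa,\qquad |A\cap U|\le2r,\qquad \partial U+6\le12+2r/\kappa\le p/(320\kappa).$$
The last inequality holds because $p/\kappa\ge q/2$ is large. Also $\mathbb E\,\partial U=O(\log q)$, since $t/\tau\le6q$. Taking expectations in Lemma 5 gives
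$$\Big(1-\frac1q\Big)\frac{t}{d(P)}\,\delta(P)+\frac{t}{|d(P')|}\,\delta(P')\ge-O(\Pi\log q).$$
A part with $d(P)=0$ satisfies $\delta(P)\ge-9\Pi$, directly by Lemma 5.

Add all these inequalities. Each part receives a total coefficient between $1-1/q$ and 1, so
$$Q(B)-\Big(1-\frac1q\Big)Q(A)\ge-O(m\Pi\log q)\ge-O\Big(\frac{\log q}{q}\Big)\big(Q(A)+Q(B)\big).$$
For large $q$, rearranging proves the theorem. ∎

**4.3. A Matching Lower Bound.** It is a classical observation that cutting a prescribed number of leaves from a complete tree may require logarithmically many edges. We use it to build two families of trees. One releases budget, and the other could use that budget at a slight profit. However, no small exchange with few cuts can make the two amounts agree. The next lemma supplies the mismatch.

**Lemma 7.** *There is a constant $c>0$ with the following property for all large integers $L$. Put $N=2^L$ and $\varepsilon=cL/N$, and let $Y$ be the set of sums of at most $32cL$ terms $\pm2^i$ with $0\le i\le L$. Then some $\xi\in[1,2]$ satisfies $|\xi-y_1/y_2|>644\varepsilon$ for all $y_1,y_2\in Y$ with $y_2\ne0$.*

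*Proof.* Put $j=\lfloor32cL\rfloor$. If $c$ is small enough, then
$$|Y|\le\binom{j+2L+2}{j}\le\Big(\frac{5e}{32c}\Big)^{32cL}\le N^{1/4}.$$
The excluded values of $\xi$ have measure at most $1288\,\varepsilon\sqrt N$, which tends to zero. ∎

**Theorem 4.** *There is an absolute constant $C$ such that $\gamma(w,p)\ge1+\Omega((\log q)/q)$ whenever $q\ge C$.*

*Proof.* Put $h=\lceil w/2\rceil$, and choose $N=2^L$ with $4p/h^2\le N<8p/h^2$. Then $N=\Theta(q)$. Take $\varepsilon=\Theta((\log q)/q)$ and $\xi$ from Lemma 7. We may assume $\varepsilon\le1/200$.

*The trees.* For $\zeta\in[1,2]$, form $\Gamma_\zeta$ from the complete binary tree with $N$ leaves as follows. Replace each edge by a path of length $2h$, called a *link*. Attach $\lfloor\zeta i\rfloor-\lfloor\zeta(i-1)\rfloor\in\{1,2\}$ pendant nodes, called *tips*, to the $i$th leaf from the left.

Let $\chi(v)=1$ at odd depth and $\chi(v)=-1$ at even depth. Tips are positive, and every other positive node has exactly one child. So the sum of $\chi$ over the subtree rooted at $v$ is its number of tips, less 1 if $v$ is negative. It follows that
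$$|\chi(\text{subtree rooted at }v)-\zeta2^i|\le2\quad\text{for some }0\le i\le L. \tag{5}$$

Let $F_1$ consist of $\lfloor\xi N\rfloor-1$ copies of $\Gamma_1$, and let $F_2$ consist of $N-1$ copies of $\Gamma_\xi$. Then
$$\chi(F_1)=\chi(F_2)=(N-1)(\lfloor\xi N\rfloor-1).$$

*The weights.* Put $\lambda=1-\varepsilon$ on $F_1$ and $\lambda=1$ on $F_2$. In each link choose $h-1$ disjoint edges between inner nodes, and give them the value $\eta_e=\lambda-1/8-1/h$. Give all other edges the value $\eta_e=1/8$. Define $x_v>0$ by
$$x_v^2=h\Big(\lambda_v-\sum_{e\ni v}\eta_e\Big).$$
The ends of chosen edges have $x_v=1$. The other nodes, of which each tree has $O(N)$, satisfy $3h/8\le x_v^2\le h$. Hence $1/8\le\eta_{uv}\le x_ux_v$ for every edge, and $\sum_vx_v^2=O(N^2h)$.

Obtain $H$ by replacing each node $v$ by $h$ independent copies of weight $x_v$, and each edge by a complete bipartite graph. Its treewidth is at most $2h-1\le w$. Let $A$ consist of the copies of the positive nodes of $F_1$ and of the negative nodes of $F_2$. Let $B=V(H)\setminus A$. Both sets are independent, and $|A|=|B|$.

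*The cost of an exchange.* For $D\subseteq V(H)$, let $z_v$ be the fraction of the copies of $v$ in $A\triangle D$, and let $\rho_v$ be the fraction outside $D$. Put
$$\psi_{uv}=z_u(1-z_v)+z_v(1-z_u),\qquad J=\sum_e\psi_e,\qquad X_i=\sum_{v\in F_i}\chi(v)z_v.$$
Every edge has one end copied into $A$ and the other into $B$, so $\psi_{uv}=2\rho_u\rho_v-\rho_u-\rho_v+1$. Counting only equal and adjacent pairs of surviving nodes gives
$$Q_x(D)\ge h\sum_v\rho_vx_v^2+2h^2\sum_{uv}\eta_{uv}\rho_u\rho_v=h^2\Big(\sum_v\lambda_v\rho_v+\sum_e\eta_e(\psi_e-1)\Big).$$
Equality holds, with $J=0$, for $D=A$ and for $D=B$. Therefore
$$Q_x(D)-Q_x(A)\ge h^2\big((1-\varepsilon)X_1-X_2+J/8\big),\qquad |A|-|D|=h(X_1-X_2). \tag{6}$$
Taking $D=B$ gives $Q_x(A)-Q_x(B)=\varepsilon h^2\chi(F_1)$. Since $Q_x(B)=O(N^2h^2)$, we get $Q_x(A)/Q_x(B)\ge1+\Omega(\varepsilon)$. By Lemma 2, it remains to prove that $A$ is strictly $p$-stable.

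*Stability.* Suppose that $D\ne A$, $|D|\le|A|$, $|A\setminus D|\le p$ and $Q_x(D)\le Q_x(A)$. By (6),
$$0\le X_1-X_2\le\varepsilon X_1,\qquad J\le8\varepsilon X_1. \tag{7}$$
Let $U=\{v:z_v>1/2\}$, and let $\partial U$ count the edges of $F_1\cup F_2$ leaving $U$. Each such edge has $\psi_e\ge1/2$. Also, $\psi_e\ge\min\{z_v,1-z_v\}$ for either end $v$ of any edge $e$. Hence
$$\partial U\le2J,\qquad \sum_v|z_v-\mathbf 1_U(v)|\le2J. \tag{8}$$

A link contained in $U$ contributes more than $h^2/2$ elements to $A\setminus D$, without counting its upper end. So $U$ contains at most $2p/h^2\le N/2$ links, and in particular no whole tree. If $J=0$, then (8) would force $U=\emptyset$ and $D=A$. Thus $J>0$, and $X_1>0$ by (7).

Next we bound $X_1$ from above. For each tip in $U\cap F_1$, either the link above it lies in $U$, or an edge between the tip and the top of that link leaves $U$. Each leaf in $F_1$ received only one tip, so there are at most $N/2+\partial U$ such tips. Every other positive node of $U$ either has its negative child in $U$ or has a child edge leaving $U$. Therefore $\chi(U\cap F_1)\le N/2+2\partial U$. By (7) and (8),
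$$X_1\le N/2+6J\le N/2+48\varepsilon X_1.$$
It follows that $X_1\le N$ and $J\le8cL$.

The function $\mathbf 1_U$ is a signed sum of indicators of rooted subtrees, with one term for each edge leaving $U$ and one for each root in $U$. As no whole tree lies in $U$, there are at most $2\partial U\le4J\le32cL$ terms. By (5) and (8), there are $y_1,y_2\in Y$ with
$$|X_1-y_1|\le10J,\qquad |X_2-\xi y_2|\le10J.$$
Now (7) gives
$$|y_1-\xi y_2|\le161\varepsilon X_1,\qquad y_2\ge(1-81\varepsilon)X_1/2\ge X_1/4.$$
Thus $|\xi-y_1/y_2|\le644\varepsilon$, contrary to Lemma 7. ∎

**4.4. Consequences.** We can now say which minor-closed notions of sparsity are sufficient.

**Corollary 1.** *A minor-closed class has a bounded locality gap for some fixed $p$ if and only if it has bounded treewidth. In that case the gap tends to 1 as $p\to\infty$.*

*Proof.* Robertson and Seymour [12] proved that the graphs excluding any fixed planar minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains all planar graphs. Apply Theorems 2(c) and 3. ∎

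Finally, we return to the count $f$ of unordered pairs.

**Corollary 2.** *There is an absolute constant $C'$ with the following property. Let $0<\varepsilon\le1/2$ and $p\ge C'w^2\varepsilon^{-1}\log(1/\varepsilon)$. In a graph of treewidth at most $w$, every $p$-stable $k$-set $A$ and every $k$-set $B$ satisfy*
$$f(A)\le(1+6\varepsilon)f(B)+\varepsilon k.$$

*Proof.* Assume $A\ne B$. Remove $A\cap B$, and then remove all isolated nodes outside $A\cup B$. This preserves stability and both values of $f$. Each remaining node outside $A$ lies in $B$, or in a component of $G-A$ or $G-B$ with at least two nodes. The number $m$ of these nodes is therefore at most $k+2f(A)+2f(B)$. Theorem 3 gives $2f(A)+m\le(1+\varepsilon)(2f(B)+m)$. Hence $(1-\varepsilon)f(A)\le(1+2\varepsilon)f(B)+\varepsilon k/2$, which implies the claim. ∎

## 5. CONCLUSION

When run to a local optimum, the 2-exchange search of [3] approximates the sum of the squared component sizes on forests within the tight factor $\theta^2\approx21.27$. On graphs of treewidth at most $w$, the exchange size needed for any constant guarantee is $\Theta(w^2)$. For small $\varepsilon$, the size needed for the guarantee $1+\varepsilon$ is $\Theta(w^2\varepsilon^{-1}\log(1/\varepsilon))$.

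Two questions remain. We have not determined the leading constant in the threshold. Also, our upper bounds hold from every starting solution, while our lower bounds exhibit poor local optima without showing that the greedy phase of [3] leads to them. It would be interesting to know whether starting from a maximal independent set lowers the constant on forests.

## REFERENCES

[1] B. Addis, M. Di Summa, and A. Grosso. Identifying critical nodes in undirected graphs: complexity results and polynomial algorithms for the case of bounded treewidth. *Discrete Applied Mathematics*, 161, 2013.

[2] R. Aringhieri, A. Grosso, P. Hosteins, and R. Scatamacchia. Local search metaheuristics for the critical node problem. *Networks*, 67, 2016.

[3] A. Arulselvan, C. W. Commander, L. Elefteriadou, and P. M. Pardalos. Detecting critical nodes in sparse graphs. *Computers & Operations Research*, 36:2193–2200, 2009.

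[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33, 2004.

[5] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. arXiv:1607.06665.

[6] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, 48, 2019.

[7] M. Di Summa, A. Grosso, and M. Locatelli. Complexity of the critical node problem over trees. *Computers & Operations Research*, 38, 2011.

[8] G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14, 1985.

[9] B. Jartoux and N. H. Mustafa. Optimality of geometric local search. In *SoCG 2018*, LIPIcs 99, 48:1–48:15.

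[10] D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. arXiv:2506.23363.

[11] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.

[12] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.

[13] M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.

[14] Y. Zhou, J.-K. Hao, and F. Glover. Memetic search for identifying critical nodes in sparse graphs. *IEEE Transactions on Cybernetics*, 49, 2019.
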